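# A SHORT CONVERGENCE PROOF FOR THE DAI–YUAN METHOD ON STRICTLY CONVEX PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Dai and Yuan proved that their conjugate gradient method converges with the Goldstein line search for strictly convex functions, and with two Armijo-type line searches for uniformly convex functions. We obtain all three theorems from one short argument, which uses neither the Zoutendijk condition nor a recursion for the lengths of the search directions. The argument also gives more. Let a smooth function be bounded below, and let it be strictly convex with Lipschitz gradient on its convex initial level set. Then, with each of the three line searches, the function values tend to the infimum and the whole gradient sequence tends to zero.

**Keywords:** unconstrained optimization, conjugate gradient, line search, convex, Fejér monotonicity.

## 1 INTRODUCTION

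Let $f:R^n\to R$ be continuously differentiable, with gradient $g$. For the problem

$$\min f(x),\quad x\in R^n, \tag{1.1}$$

the Dai–Yuan method [5] takes steps

$$x_{k+1}=x_k+\alpha_kd_k,\qquad \alpha_k>0, \tag{1.2}$$

along the directions

$$d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1},\quad \beta_k=\frac{\|g_k\|^2}{d_{k-1}^Ty_{k-1}}\quad(k\ge2). \tag{1.3}$$

Here $g_k=g(x_k)$ and $y_k=g_{k+1}-g_k$. We also write $f_k=f(x_k)$, $f^*=\inf f$ and

$$r_k=-g_k^Td_k. \tag{1.4}$$

The behavior of the method on convex problems was analyzed by Dai and Yuan in [4]. For strictly convex $f$ they proved that $r_k>0$, and that the Goldstein line search gives $\liminf\|g_k\|=0$. For uniformly convex $f$ they proved that two Armijo-type line searches give sufficient descent and $\lim\|g_k\|=0$. Their standing hypothesis is the following one, except that they require (1.5) on a neighborhood of the level set.

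**Assumption 1.1** *(1) The values of $f$ on $\mathcal L=\{x: f(x)\le f(x_1)\}$ have a finite lower bound, so that $f^*>-\infty$. (2) For some $L>0$,*

$$\|g(x)-g(y)\|\le L\|x-y\|\quad\text{whenever }x,y\in\mathcal L. \tag{1.5}$$

The convergence proofs in [4] derive a lower bound on $\alpha_k$ for each line search, in order to reach the Zoutendijk condition $\sum r_k^2/\|d_k\|^2<\infty$ [13]. A recursion for $\|d_k\|^2/r_k^2$ then shows that this series dominates a multiple of the harmonic series if the gradients stay away from zero. The shortest version of this scheme known to us completes a square in the recursion ([5]; see also [11, Theorem 4.2]). Dai [3] treated further line searches, without convexity, through a self-adjusting property of the method. The recent analysis in [10, Theorem 4.3] also ends by comparing the Zoutendijk series with the harmonic series.

This paper takes a different route. We choose a point $v_k$ on each search ray so that $v_{k-1}-v_k$ is a positive multiple of $g_k$. If the function values stalled above $f^*$, convexity would keep the points $v_k$ bounded. The steps would then be too short for any of the three line searches.

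Two ideas are borrowed. Monitoring the distance to a point with a lower function value is the Fejér technique, used for steepest descent by Burachik, Graña Drummond, Iusem and Svaiter [2] and by Kiwiel and Murty [9]. An auxiliary sequence that moves along the negative gradient, and of which the iterates are averages, is familiar from the heavy ball method [6; 12]. The closest use is by Gower et al. [8], who design steplengths that bring such a sequence nearer to a minimizer. What we add is the choice (2.7), which makes these ideas apply to (1.2)–(1.3) with its usual line searches.

## 2 MAIN RESULTS

As in [4], we call $f$ strictly convex on a set $C$ if $C$ is convex and

$$(g(x)-g(y))^T(x-y)>0\quad\text{for distinct }x,y\in C. \tag{2.1}$$

We call it uniformly convex on $C$ if, moreover, the left side is at least $\eta\|x-y\|^2$ for a fixed $\eta>0$. Integration along a segment gives

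$$f(y)\ge f(x)+g(x)^T(y-x)+\tfrac12\eta\|y-x\|^2,\quad x,y\in C, \tag{2.2}$$

with $\eta=0$ in the strictly convex case. The method stops at a zero gradient, so we take $g_k\ne0$ for all $k$.

We begin with the descent property. Its proof is that of [4], included to keep the paper self-contained. The requirement that the iterates lie where $f$ is strictly convex is implicit there.

**Theorem 2.1** *Let $f$ be strictly convex on a set containing the points $x_1,\dots,x_k$ produced by (1.2)–(1.3) with any positive steplengths. Then $d_k$ is well defined and $r_k>0$. For $k\ge2$,*

$$r_k=\beta_kr_{k-1}. \tag{2.3}$$

**Proof.** We have $r_1=\|g_1\|^2>0$. If $r_{k-1}>0$, then $x_k\ne x_{k-1}$, and (2.1) gives $d_{k-1}^Ty_{k-1}>0$. Hence $\beta_k>0$ and

$$r_k=\|g_k\|^2-\beta_kg_k^Td_{k-1}=\beta_k(y_{k-1}-g_k)^Td_{k-1}=\beta_kr_{k-1}>0.\qquad\square$$

The three line searches of [4] are tests on the ratio of actual to predicted decrease,

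$$\rho_k(\alpha)=\frac{f_k-f(x_k+\alpha d_k)}{\alpha r_k}. \tag{2.4}$$

Fix $\lambda\in(0,1)$.

- **(G)** The Goldstein search [7] takes any $\alpha_k>0$ with $\delta_2\le\rho_k(\alpha_k)\le\delta_1$, where $0<\delta_2<1/2<\delta_1<1$.
- **(A1)** The Armijo search [1] takes the first $\alpha$ among $1,\lambda,\lambda^2,\dots$ with $\rho_k(\alpha)\ge\delta$, where $0<\delta<1$.
- **(A2)** The second Armijo-type search takes the first $\alpha$ among $1,\lambda,\lambda^2,\dots$ with $\rho_k(\alpha)\ge\delta\alpha\|d_k\|^2/r_k$, where $\delta>0$. Thus $f_k-f_{k+1}\ge\delta\alpha_k^2\|d_k\|^2$.

If $r_k>0$ and $f^*>-\infty$, then $\rho_k$ is continuous, tends to $1$ as $\alpha\downarrow0$, and has upper limit at most $0$ as $\alpha\to\infty$. Each search therefore has an acceptable step, and that step lowers $f$. When $f$ is strictly convex on $\mathcal L$, induction with Theorem 2.1 now gives $x_k\in\mathcal L$ and $r_k>0$ for all $k$.

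**Theorem 2.2** *Let Assumption 1.1 hold, and let $f$ be strictly convex on $\mathcal L$. If (1.2)–(1.3) is run with (G), (A1) or (A2), then*

$$\lim f_k=f^*\qquad\text{and}\qquad\lim\|g_k\|=0. \tag{2.5}$$

*For (G) and (A1), the first limit holds even without (1.5).*

**Proof.** Under (G) and (A1), $\alpha_kr_k$ is by definition at most a fixed multiple of $f_k-f_{k+1}$. The same is true under (A2), since (2.2) and (1.5) give

$$\alpha_kr_k=-\alpha_kg_{k+1}^Td_k+\alpha_ky_k^Td_k\le f_k-f_{k+1}+L\alpha_k^2\|d_k\|^2\le(1+L/\delta)(f_k-f_{k+1}).$$

As $f$ is bounded below,

$$\sum_{k\ge1}\alpha_kr_k<\infty. \tag{2.6}$$

Suppose that the decreasing sequence $f_k$ does not tend to $f^*$. Then there are $z\in\mathcal L$ and $\varepsilon>0$ with $f_k\ge f(z)+3\varepsilon$ for all $k$. Define

$$\gamma_k=\frac1{r_k}\Big(\varepsilon+\sum_{i\ge k}\alpha_ir_i\Big),\qquad v_k=x_k+\gamma_kd_k. \tag{2.7}$$

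Thus $\gamma_k>\alpha_k$, and $\gamma_kr_k$ decreases to $\varepsilon$. By (2.3), $\gamma_{k-1}-\alpha_{k-1}=\gamma_kr_k/r_{k-1}=\gamma_k\beta_k$, so that

$$v_{k-1}=x_k+\gamma_k\beta_kd_{k-1}=v_k+\gamma_kg_k. \tag{2.8}$$

For large $k$ we have $\gamma_kr_k\le2\varepsilon$, and then convexity gives

$$g_k^T(v_k-z)=g_k^T(x_k-z)-\gamma_kr_k\ge f_k-f(z)-2\varepsilon\ge\varepsilon.$$

Together with (2.8), this shows that for large $k$,

$$\|v_{k-1}-z\|^2\ge\|v_k-z\|^2+2\varepsilon\gamma_k. \tag{2.9}$$

Hence $\{v_k\}$ is bounded and $\gamma_k\to0$. In particular $\alpha_k\to0$.

Take a ball, of diameter $D$ say, that contains $x_1$ and every $v_k$. Since $0<\alpha_k<\gamma_k$, the point $x_{k+1}$ lies between $x_k$ and $v_k$, so the ball contains every $x_k$ as well. Therefore

$$\frac{\|d_k\|}{r_k}=\frac{\|v_k-x_k\|}{\gamma_kr_k}\le\frac D\varepsilon, \tag{2.10}$$

and (2.6) yields $\alpha_k\|d_k\|\to0$.

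Put $\bar\alpha_k=\alpha_k$ for (G), and $\bar\alpha_k=\alpha_k/\lambda$ for (A1) and (A2). By the mean value theorem there is a point $\xi_k$ with $\|\xi_k-x_k\|\le\bar\alpha_k\|d_k\|\to0$ such that

$$|\rho_k(\bar\alpha_k)-1|=\frac{|(g(\xi_k)-g_k)^Td_k|}{r_k}\le\frac D\varepsilon\|g(\xi_k)-g_k\|. \tag{2.11}$$

Since $g$ is uniformly continuous on bounded sets, $\rho_k(\bar\alpha_k)\to1$. This violates (G). It also shows that $\bar\alpha_k$ eventually passes the test in (A1) or (A2), because the threshold $\delta\bar\alpha_k\|d_k\|^2/r_k$ of the latter tends to zero by (2.10). But $\alpha_k<1$ for large $k$, so $\bar\alpha_k$ was tried and rejected. This contradiction proves $f_k\to f^*$, and (1.5) has been used only for (A2).

The second limit follows from the standard bound

$$\|g_k\|^2\le4L(f_k-f^*), \tag{2.12}$$

which we verify because (1.5) is assumed only on $\mathcal L$. The function $\phi(t)=f(x_k-tg_k)$ is bounded below and has $\phi'(0)=-\|g_k\|^2$. So there is a first $T>0$ with $\phi'(T)=-\frac12\|g_k\|^2$, and $f^*\le\phi(T)\le f_k-\frac12T\|g_k\|^2$. In particular $x_k-Tg_k\in\mathcal L$, and (1.5) gives $\frac12\|g_k\|^2=\phi'(T)-\phi'(0)\le LT\|g_k\|^2$. Thus $T\ge1/(2L)$, which proves (2.12). $\square$

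The one remaining assertion of the theorems in [4] is sufficient descent for uniformly convex functions, which was not needed above. We follow the argument of [4], noting that it requires only that $f$ does not increase.

**Theorem 2.3** *Let Assumption 1.1 hold, and let $f$ be uniformly convex on $\mathcal L$. If the steplengths in (1.2)–(1.3) satisfy $f_{k+1}\le f_k$ for all $k$, as they do under (G), (A1) and (A2), then*

$$g_k^Td_k\le-c_1\|g_k\|^2\quad\text{for all }k\ge1,\qquad c_1=\min\{1,\eta/(2L)\}. \tag{2.13}$$

**Proof.** The case $k=1$ is clear. By (2.2), $0\ge f_{k+1}-f_k\ge-\alpha_kr_k+\frac12\eta\alpha_k^2\|d_k\|^2$. Hence $0<d_k^Ty_k\le L\alpha_k\|d_k\|^2\le2Lr_k/\eta$, and (2.3) gives

$$r_{k+1}=\frac{r_k}{d_k^Ty_k}\|g_{k+1}\|^2\ge\frac{\eta}{2L}\|g_{k+1}\|^2.\qquad\square$$

## 3 SOME REMARKS

Theorems 2.1–2.3 contain all four theorems of [4]. For the Goldstein search, the lower limit in [4, Theorem 2.2] becomes a limit. For the Armijo-type searches, the convergence statements of [4, Theorems 2.3 and 2.4] hold under strict convexity. In every case $\{x_k\}$ is a minimizing sequence, even if $\mathcal L$ is unbounded and $f$ has no minimizer.

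The core of the proof is the linear identity (2.8) and its consequence (2.9). The following parts of the earlier scheme are no longer needed:

- a lower bound on the steplength for each line search;
- the Zoutendijk condition;
- the recursion for $\|d_k\|^2/r_k^2$ and the comparison with the harmonic series;
- the separate treatment of unit steps by means of sufficient descent.

The saving is greatest for the Armijo-type searches, which no longer require proofs of their own. Two technical points also disappear for them. A contradiction drawn from $\inf\|g_k\|>0$, as in [4], gives only a lower limit, and a further step is required to reach the limit. Also, a Lipschitz estimate at a rejected trial point needs justification, since that point may lie outside the region where the Lipschitz condition is assumed. In (2.11) only the continuity of $g$ is used at such points.

Convexity is essential to our derivation of (2.9). The argument therefore does not replace the analyses of [3; 5] for nonconvex functions.
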